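# Unavoidable Intervention Harm under Exactly Benign Leakage in Concept-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models (CMs) let a human correct their intermediate predictions, which supports oversight only if corrections help. Two conditions, *sufficiency* and *localisation*, have been proposed to identify information leakage that is compatible with this goal. Verghese et al. (2026) showed, for one concept and one task head, that approximate sufficiency and exact localisation permit large harm when the labels are rescaled. We prove that both conditions can hold exactly while partial corrections raise the smallest achievable classification error from zero to nearly one. With $k$ binary concepts, each mispredicted independently with probability $p$, one explicit model loses at least $(1-O_p(k^{-1/2}))\min(s,k-s)\,\mathfrak h(p)$ bits about the label whenever any $s$ concepts are corrected, where $\mathfrak h$ is the binary entropy. We prove a matching upper bound. For soft concept scores we determine the worst case exactly, for all subsets at once. We also show that localisation can force an accurate model to be harmful, whatever its residual. Finally, we give a factorisation condition which, together with sufficiency, makes the optimal risk non-increasing along every sequence of corrections.

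## 1 Introduction

A person who supervises an automated decision needs some way to act on the mistakes they notice. Concept-based models (CMs) provide one. They first predict named attributes of the input, and then predict the label from these attributes, which the supervisor may overwrite (Koh et al., 2020). Because the annotated attributes seldom determine the label, many CMs also pass unannotated information to the task head (Mahinpei et al., 2021; Havasi et al., 2022). This *leakage* improves accuracy, but makes the effect of a correction harder to foresee.

Espinosa Zarlenga (2026) calls leakage *benign* when the representation is *sufficient* and *localised*. That work notes that a poor head can waste a good representation, and argues that benign leakage allows a well-conditioned head to be both accurate and intervenable.

Verghese et al. (2026) then formalised *intervention harm*, the increase in risk caused by a correction. Their main theorem gives, for every $p\in(0,1/2)$ and $n>0$, a model with concept error rate $p$, exact localisation and sufficiency discrepancy $\mathfrak h(p)$, in which a correction raises the squared loss by at least $np$.

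That theorem leaves room for the two conditions to be useful. Its sufficiency discrepancy tends to zero only as the concept errors disappear. Its harm comes from the spacing of the labels: the classification error in the example is $p$ both before and after the correction. The example has one concept, so it has no non-trivial partial interventions. Finally, the statement concerns one head, and does not say whether better training would remove the harm.

We close these gaps and determine how large the harm can be. Our contributions are: (1) we construct an exactly benign model in which every non-trivial partial intervention destroys label information, so that no head is both accurate and safe (Theorem 1); (2) we prove that this loss is asymptotically the largest possible for binary concept predictions, and find the exact worst case for soft scores (Theorems 2 and 3); (3) we recover the endpoint harm of Verghese et al. with exact sufficiency, and show that localisation can force harm for every residual (Proposition 1 and Theorem 4); and (4) we give a replacement for localisation with a sharp guarantee along all correction paths (Theorem 5).

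## 2 Related Work

**Concept-based Models.** Concept Bottleneck Models (CBMs) predict the label from concepts alone (Koh et al., 2020). Hybrid CBMs add a free residual vector (Mahinpei et al., 2021), and concept embedding models enlarge each concept's representation (Espinosa Zarlenga et al., 2022). Like Verghese et al. (2026), we study Hybrid CBMs.

**Concept Interventions.** The benefit of corrections depends on which concepts are chosen and on how the model is trained (Shin et al., 2023; Espinosa Zarlenga et al., 2023). Some architectures propagate a correction to other concepts or to the residual (Vandenhirtz et al., 2024; Marcou et al., 2026). Chen et al. (2026) bound post-intervention error using the information that the corrected concepts carry about the label. We determine how much such information a correction can remove. Verghese et al. (2026) penalise loss increases along correction paths, and Lai et al. (2026) find empirically that this penalty can lower harm while worsening the uncorrected prediction. We prove that this trade-off cannot always be avoided.

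**Information Leakage.** Soft scores can carry information unrelated to their concepts (Mahinpei et al., 2021; Parisini et al., 2025), and Theorem 3 gives an extremal instance. Concept errors that preserve the label, including on parity tasks, are known as reasoning shortcuts (Marconato et al., 2023). Theorem 1 uses this mechanism, arranged so that the errors are independent and every partial correction is almost maximally harmful.

**Coding and Secret Sharing.** Our tools are classical. Using a syndrome as the label is coset coding (Wyner, 1975). Our estimates adapt random binning (Slepian and Wolf, 1973) and the second-moment and Jensen arguments for channel resolvability (Hayashi, 2006; Hou and Kramer, 2013). The soft construction uses additive secret sharing among several groups, as in Ito et al. (1987).

## 3 Understanding Unavoidable Harm

We first recall the setting of Verghese et al. (2026). We then isolate the part of intervention harm that no head can remove, and determine its worst case.

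### 3.1 Problem Setup

All random variables take finitely many values, logarithms are in base two, and $\mathfrak h(p)=-p\log p-(1-p)\log(1-p)$. The input $X$ determines known concepts $C\in\{0,1\}^k$ and unknown concepts $U$. The label $Y$ is a function of $(C,U)$. The concept set is *incomplete* if $H(Y\mid C)>0$.

**Hybrid CBMs.** An encoder maps $X$ to a *representation* $(\widehat C,Z)$, consisting of scores $\widehat C\in[0,1]^k$ and a residual $Z$. A *head* maps the representation to a label, or to a distribution over labels. The representation is *hard* if $\widehat C\in\{0,1\}^k$.

**Concept Errors.** Let $E_i=C_i\oplus\mathbb 1[\widehat C_i>1/2]$. The representation has *error rate* $p$ if $\Pr(E_i=1)=p$ for every $i$. For $S\subseteq[k]=\{1,\dots,k\}$, let $E_S$ be $E$ with the coordinates outside $S$ set to zero, and let $|E_S|$ be its number of ones. We write $m(S)=\min(|S|,k-|S|)$.

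### 3.2 Exactly Benign Leakage

The sufficiency and localisation discrepancies are

$$
\Delta_{\mathrm S}=\big|I(Y;X\mid C)-I(Y;Z\mid C)\big|,\qquad
\Delta_{\mathrm L,i}=\big|I(Y;C_i\mid C_{-i})-I(Y;\widehat C_i\mid Z,\widehat C_{-i})\big|,
$$

where the subscript $-i$ omits coordinate $i$. Since $X$ determines $Y$, we have $\Delta_{\mathrm S}=H(Y\mid C,Z)$. We call a representation *exactly benign* if all $k+1$ discrepancies vanish.

### 3.3 Unavoidable Harm

Correcting a set $S$ replaces $\widehat C_i$ by $C_i$ for each $i\in S$ and leaves everything else unchanged. We denote the result by $W_S=(\widehat C^{(S)},Z)$. For a loss $L$, a head $f$ has risk $\mathcal R_S(f)=\mathbb E\,L(Y,f(W_S))$ and *intervention harm*

$$\eta_f(S)=\mathcal R_S(f)-\mathcal R_\varnothing(f).$$

The head is *safe* if $\eta_f(S)\le0$ for every $S$. The set $S=[k]$ is the *endpoint*.

**Definition 1 (Unavoidable harm).** Let $\mathcal R_S^*=\inf_f\mathcal R_S(f)$, where the head may be chosen separately for each $S$. The *unavoidable harm* of correcting $S$ is

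$$\eta^*(S)=\mathcal R^*_S-\mathcal R^*_\varnothing .$$

We write $\eta^*_{01}$ for the 0–1 loss and $\eta^*_{\mathrm{ce}}$ for cross-entropy. Thus $\eta^*_{\mathrm{ce}}(S)=H(Y\mid W_S)-H(Y\mid W_\varnothing)$ is the label information lost through the correction.

Splitting harm into its before and after parts, as in Lai et al. (2026), gives

$$
\eta_f(S)+\big(\mathcal R_\varnothing(f)-\mathcal R^*_\varnothing\big)\ge\eta^*(S)\qquad\text{for every head } f. \tag{1}
$$

So every head pays $\eta^*(S)$, either as harm or as excess risk before any correction.

### 3.4 Exact Sufficiency and Localisation Permit the Largest Possible Harm

Our main result holds at every error rate, even when the residual is exactly the set of unknown concepts.

**Theorem 1 (Partial interventions can be unavoidably harmful under exactly benign leakage).** *For every $p\in(0,1/2)$ there are constants $K,\gamma>0$ with the following property. For every $k\ge2$, there exist a finite data-generating process with an incomplete concept set, a hard representation with $Z=U$, and a head $f$ such that:*

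**(i)** *the errors $E_1,\dots,E_k$ are independent $\operatorname{Bernoulli}(p)$ variables, independent of $C$;*

**(ii)** *the representation is exactly benign, and $(\widehat C,Z,Y)$ has the same law as $(C,Z,Y)$;*

**(iii)** *$f$ is always correct, both before intervention and at the endpoint;*

**(iv)** *every $S\notin\{\varnothing,[k]\}$ has positive unavoidable harm under both losses, and every $S$ satisfies*

$$
\eta^*_{01}(S)\ge1-(1-p)^{m(S)}-K\mathrm e^{-\gamma k},\qquad
\eta^*_{\mathrm{ce}}(S)\ge\Big(1-\frac K{\sqrt k}\Big)\,m(S)\,\mathfrak h(p).
$$

The proof is in Appendix A. The mechanism can be seen with independent fair coins $C_1,C_2,U$ and the linear task $Y=C_1+C_2+3U$. Let $Z=U$, and let the encoder swap the two concepts with probability $2p$. Its errors cancel, so the true labelling function is always correct. Correcting only one concept breaks the cancellation and gives a wrong label with probability $p$. In the proof, the unknown concepts specify about $k\mathfrak h(p)/2$ parity checks in which the errors cancel.

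By (1), every safe head for the representation of Theorem 1 has classification error $1-\mathrm e^{-\Omega_p(k)}$ before any correction. So exactly benign leakage does not ensure that an accurate and intervenable head exists.

Part (ii) also rules out a whole class of criteria. The error-free encoder $(C,Z)$ gives the same laws of $(\widehat C,Z,Y)$ and $(C,Z,Y)$ as ours. Any criterion that depends only on these two laws, and accepts the error-free encoder, must therefore accept ours.

The next result shows that the bounds in Theorem 1 are optimal.

**Theorem 2 (Limits on unavoidable harm).** *Consider any representation with error rate $p\in(0,1/2)$.*

**(a)** *If $\Delta_{\mathrm S}=0$, then $\eta^*_{\mathrm{ce}}(S)\le(k-|S|)\mathfrak h(p)$ and $\eta^*_{01}(S)\le\Pr(E_{S^c}\neq0)$.*

**(b)** *If it is hard, then $\eta^*_{\mathrm{ce}}(S)\le|S|\mathfrak h(p)$ and $\eta^*_{01}(S)\le\Pr(E_S\neq0)$.*

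**(c)** *If $\Delta_{\mathrm L,i}=0$, then $\eta^*_{\mathrm{ce}}(\{i\})\le1$.*

**(d)** *If it is hard, its errors are independent, $\Delta_{\mathrm S}=0$ and $|S|=k/2$, then $\eta^*_{\mathrm{ce}}(S)\le m(S)\mathfrak h(p)+1-c_p\sqrt k$, where $c_p>0$ depends only on $p$.*

*Moreover, for each $S$, the maximum of $\eta^*_{\mathrm{ce}}(S)$ over all tasks and all hard, exactly benign representations with error rate $p$ equals $m(S)\mathfrak h(p)$.*

The proof is in Appendix B. For independent errors, (a) and (b) give $\eta^*_{01}(S)\le1-(1-p)^{m(S)}$. Hence the single model of Theorem 1 approaches both upper bounds on all $2^k$ subsets. By (d), its uniform relative error $O(k^{-1/2})$ cannot be improved for independent errors.

Part (b) uses neither sufficiency nor localisation. For hard representations and $|S|\le k/2$, the two conditions therefore do not reduce the worst-case information loss at all.

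**Soft Scores.** Part (b) fails for soft scores. The remaining bounds, (a) and (c), then describe the worst case exactly.

**Theorem 3 (The exact worst case for soft scores).** *For every $p\in(0,1/2)$, $k\ge2$ and $\delta>0$, there exist a finite data-generating process and an exactly benign representation with independent errors of rate $p$, with every score within $\delta$ of $p$ or $1-p$, such that $\mathcal R^*_\varnothing=0$ and*

$$
\eta^*_{\mathrm{ce}}(S)=
\begin{cases}
\min\{1,(k-1)\mathfrak h(p)\},&|S|=1,\\
(k-|S|)\,\mathfrak h(p),&|S|\ge2.
\end{cases}
$$

*In addition, $\eta^*_{01}(S)=1-(1-p)^{k-|S|}$ whenever $|S|\ge2$.*

The proof is in Appendix C. Localisation limits the cost of the first correction to one bit, but gives no further worst-case protection. For large $k$, correcting *any two* concepts takes the optimal error of this model from zero to nearly one.

**Endpoint Harm.** By Theorem 2(a), exact sufficiency excludes unavoidable harm at the endpoint. The head that is optimal before intervention can nevertheless be maximally harmful there.

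**Proposition 1 (Maximal harm for the optimal head).** *For every $k\ge1$, every law of $E$ and every $n>0$, there exist a finite data-generating process and a hard, exactly benign representation with this error law such that the following holds. The head $f$ that is optimal before intervention is unique and makes no errors. For every $S$, it has $\eta_f(S)=\Pr(E_S\ne0)$ under 0–1 loss, and $\eta_f(S)\ge n\Pr(E_S\neq0)$ under squared loss.*

The proof is in Appendix D. No hard model has larger 0–1 harm, because a correction changes nothing when $E_S=0$. Taking $k=1$ gives the harm $np$ of Verghese et al. (2026), with the sufficiency discrepancy reduced from $\mathfrak h(p)$ to zero. Taking independent errors gives endpoint 0–1 harm $1-(1-p)^k$, with no rescaling of labels.

## 4 Controlling Partial Intervention Harm

We now ask what training can achieve, and which property of a representation does exclude unavoidable harm.

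**Retraining the Head.** The head in Theorem 1 has zero task loss and zero endpoint loss $\mathcal L_{\mathrm{int}}=\mathcal R_{[k]}$. Minimising these two objectives therefore does not prevent partial harm.

The monotonic loss $\mathcal L_{\mathrm{mono}}$ of Verghese et al. (2026) is the expected positive part of the loss increment at a uniformly random step of a uniformly random ordering. Summing increments along the ordering shows that every head satisfies

$$
\mathcal R_\varnothing(f)+k\,\mathcal L_{\mathrm{mono}}(f)\ge\min_{|S|=\lfloor k/2\rfloor}\mathcal R^*_S .
$$

For the representation of Theorem 1, the right side is $(1-o(1))k\mathfrak h(p)/2$ under cross-entropy. The construction also has $H(Y\mid Z)\le\lceil k\mathfrak h(p)/2\rceil$. So a head with $\mathcal L_{\mathrm{mono}}=0$ is, to first order, no better than the best head that ignores the concepts.

**Retraining the Residual.** The loss $\mathcal L_{\mathrm{mono}}$ also updates $Z$, so one might hope to find a better residual. The next bound holds for every task and every residual. It concerns ordinary heads, which are not told $S$.

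**Theorem 4 (Accuracy and localisation force harm).** *Consider any hard representation and any label-valued head $f$ with 0–1 risk $\rho=\mathcal R_\varnothing(f)$. Put $\varepsilon_i=1-I(Y;C_i\mid C_{-i})+\Delta_{\mathrm L,i}$. Then, under 0–1 loss, every $S$ satisfies*

$$
\eta_f(S)\ge\Pr(|E_S|=1)-2\rho-\sum_{i\in S}\big(\varepsilon_i+\mathfrak h(\rho)\big).
$$

*If the errors are independent with rate $p\in(0,1/2)$ and $|S|=\lfloor1/p\rfloor$, the first term exceeds $1/\mathrm e$.*

The proof is in Appendix E. Suppose that the errors are independent, that $k\ge1/p$, and that each concept is fully relevant, meaning $I(Y;C_i\mid C_{-i})=1$. Then *every* exactly localised hard model with zero task error has an intervention with harm above $1/\mathrm e$.

On the task of Theorem 1 we have $I(Y;C_i\mid C_{-i})\ge1-\mathrm e^{-\Omega_p(k)}$. So the same conclusion holds there up to $o(1)$, however the residual is retrained.

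**A Replacement for Localisation.** The errors in Theorem 1 are independent, but become dependent once $Z$ is known. This suggests measuring the *factorisation discrepancy*

$$
\Delta_{\mathrm F}=\sum_{i=1}^kH(\widehat C_i\mid C_i,Z)-H(\widehat C\mid C,Z).
$$

This is the average Kullback–Leibler divergence of $P(\widehat c\mid c,z)$ from $\prod_iP(\widehat c_i\mid c_i,z)$. It vanishes exactly when, given the residual, each score is a separate noisy reading of its own concept.

**Theorem 5 (Sufficiency and factorisation control every path).** *For any representation, hard or soft, and any chain $\varnothing=S_0\subset S_1\subset\dots\subset S_k=[k]$ with $|S_j|=j$, the optimal cross-entropy risks satisfy*

$$
\sum_{j=1}^k\max\big\{\mathcal R^*_{S_j}-\mathcal R^*_{S_{j-1}},\,0\big\}\le\Delta_{\mathrm S}+\Delta_{\mathrm F}.
$$

*Neither coefficient on the right can be reduced. If $\Delta_{\mathrm S}=\Delta_{\mathrm F}=0$, then $\mathcal R^*_S$ is non-increasing in $S$ for every non-negative loss.*

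The proof is in Appendix F. The risks $\mathcal R^*_S$ are available to a head that is told $S$. If the scores lie in $(0,1)$, no extra input is needed, since the corrected coordinates are those equal to $0$ or $1$.

## 5 Discussion and Conclusion

**Two Sources of Harm.** Our results separate two failures. In Proposition 1, the label information survives the correction, but the head misreads it. Telling the head which concepts were corrected is enough to repair this. In Theorems 1 and 3, overwriting the scores erases the information, and no computation from $W_S$ and $S$ can restore it. A repair must then change the representation or keep information that the correction discards.

**Limitations and Future Work.** Our constructions are worst cases with many labels, and we report no experiments on how closely trained networks approach them. Our lower bounds do not cover mechanisms that retain the original scores or consult the input again, such as input-dependent Gaussian conditioning (Marcou et al., 2026). Factorisation is a sufficient condition on population risks, and does not make each individual correction helpful. Estimating $\Delta_{\mathrm F}$ and using it during training are natural next steps.

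**Conclusion.** Exact sufficiency and localisation are compatible with partial interventions that defeat every task head. We determined the worst-case information loss for hard and soft concept predictions. Sufficiency protects the information available at the endpoint, and adding factorisation extends that protection to every intermediate state.

## A Proof of Theorem 1

Binary vectors and matrices are taken over $\mathbb F_2$, and $\mathbf 1_i$ is the $i$th unit vector. We begin with a family of exactly benign models.

**Lemma 1 (Label-preserving errors).** *Let $(A,E)$ be a random pair in $\mathbb F_2^{r\times k}\times\mathbb F_2^k$ with $AE=0$. Let $C$ be uniform on $\mathbb F_2^k$ and independent of $(A,E)$. Define*

$$
X=(C,A,E),\qquad U=Z=A,\qquad Y=(AC,A),\qquad\widehat C=C\oplus E .
$$

*Then parts (ii) and (iii) of Theorem 1 hold with $f(c,z)=(zc,z)$, and $I(Y;C_i\mid C_{-i})=\Pr(A\mathbf 1_i\ne0)$. For every $S$, with $V=AE_S=AE_{S^c}$,*

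$$
\eta^*_{\mathrm{ce}}(S)=H(V\mid A),\qquad\eta^*_{01}(S)=1-\max_\psi\Pr(\psi(A)=V). \tag{2}
$$

*Proof.* For every $S$, the vector $\widehat C^{(S)}=C\oplus E_{S^c}$ is uniform and independent of $(A,E)$. Since $AE=0$, we have $f(\widehat C,A)=f(C,A)=Y$. This proves (iii), the equality of laws in (ii), and $\Delta_{\mathrm S}=0$.

Given $(A,C_{-i})$, the vector $AC$ reveals $C_i$ if $A\mathbf 1_i\ne0$, and leaves it a fair coin otherwise. The same holds with $\widehat C$ in place of $C$. Hence

$$
\begin{aligned}
I(Y;C_i\mid C_{-i})&=1-H(C_i\mid AC,A,C_{-i})=\Pr(A\mathbf 1_i\neq0),\\
I(Y;\widehat C_i\mid Z,\widehat C_{-i})&=1-H(\widehat C_i\mid A\widehat C,A,\widehat C_{-i})=\Pr(A\mathbf 1_i\neq0),
\end{aligned}
$$

so localisation is exact.

Finally, $Y=(A\widehat C^{(S)}\oplus V,A)$. Given $W_S$, the label is thus an injective function of $V$, and the law of $V$ given $W_S$ is its law given $A$. As $\mathcal R^*_\varnothing=0$, this proves (2). ∎

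*Proof of Theorem 1.* Put

$$
h=\mathfrak h(p),\qquad r=\lceil kh/2\rceil,\qquad\kappa=\log\frac1{1-p},\qquad\lambda=\log\frac{1-p}p .
$$

Then $h=\kappa+\lambda p\ge\kappa>0$.

**Construction.** Draw $E$ with independent $\operatorname{Bernoulli}(p)$ coordinates. Given $E$, draw $A$ uniformly among the $r\times k$ matrices with $AE=0$, and apply Lemma 1. This gives (i)–(iii).

Every matrix has positive probability jointly with $E=0$. Hence $H(Y\mid C)=H(A)>0$, and the concept set is incomplete. Also $H(Y\mid Z)=H(AC\mid A)\le r$.

Given $E=e$, the rows of $A$ are independent and uniform on $e^\perp$. A vector $v\notin\{0,e\}$ defines a non-zero linear functional on $e^\perp$. Therefore

$$
\text{given }E=e,\quad Av\text{ is uniform on }\mathbb F_2^r\text{ for every }v\notin\{0,e\}. \tag{3}
$$

In particular, $I(Y;C_i\mid C_{-i})\ge1-2^{-r}-p(1-p)^{k-1}$, as used in Section 4.

Let $Q$ be the uniform law on all $r\times k$ matrices, and let $\Lambda_e(A)=P(A\mid E=e)/Q(A)$. Then $\Lambda_0=1$, and $\Lambda_e=2^r\mathbb 1[Ae=0]$ for $e\ne0$. Distinct non-zero vectors over $\mathbb F_2$ are linearly independent, so

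$$
\mathbb E_Q\Lambda_e=1,\qquad\mathbb E_Q\Lambda_e^2\le2^r,\qquad\mathbb E_Q[\Lambda_e\Lambda_{e'}]=1\quad(e\ne e'). \tag{4}
$$

**Reduction and notation.** By (2), a set and its complement have the same unavoidable harm. The bounds are trivial when $m(S)=0$. We may therefore assume $1\le s=|S|\le k/2$, and we put $T=S^c$.

For $D\in\{S,T\}$, let $\mu_D$ be the law of $E_D$, and define

$$J_D=-\log\mu_D(E_D)=\sum_{i\in D}(\kappa+\lambda E_i).$$

Each of the four variables $\xi=\pm(J_D-|D|h)$ is a sum of at most $k$ independent centred terms, each ranging over an interval of length $\lambda$. Hence

$$
|\xi|\le k\lambda,\qquad\mathbb E|\xi|\le\frac{\lambda\sqrt k}2,\qquad\Pr(\xi\ge t)\le\exp\Big(-\frac{2t^2}{k\lambda^2}\Big)\quad(t\ge0). \tag{5}
$$

The second bound follows from the variance, and the third is the inequality of Hoeffding (1963). Below, $a$ and $b$ range over vectors supported on $S$ and $T$, respectively.

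**Positivity.** Take $i\in S$, $j\in T$ and $e=\mathbf 1_i\oplus\mathbf 1_j$. By (3), some matrix $A_0$ has $A_0e=0$ and $A_0\mathbf 1_i\neq0$. The values $(A_0,e)$ and $(A_0,0)$ of $(A,E)$ both have positive probability, and they give different values of $V$. So $A$ does not determine $V$, and both quantities in (2) are positive.

**Cross-entropy.** Since $V$ is a function of $(A,E_S)$,

$$
H(V\mid A)=sh-I(E_S;A)-H(E_S\mid A,V). \tag{6}
$$

We bound the two subtracted terms using the increasing function $\varphi(t)=\log(1+2^t)$.

For the first, non-negativity of $D_{\mathrm{KL}}(P_A\|Q)$ gives

$$
I(E_S;A)\le\mathbb E\log\frac{P(A\mid E_S)}{Q(A)}=\mathbb E\log\sum_b\mu_T(b)\Lambda_{E_S\oplus b}(A).
$$

Given $E=e$, the matrix $A$ has density $\Lambda_e$ with respect to $Q$. By (4), the conditional expectation of the sum given $E$ is at most $1+2^r\mu_T(E_T)$. Jensen's inequality yields

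$$
I(E_S;A)\le\mathbb E\,\varphi(r-J_T). \tag{7}
$$

For the second, bound the conditional entropy by the cross-entropy of the distribution on $a$ proportional to $\mu_S(a)\mathbb 1[Aa=V]$. This gives

$$
H(E_S\mid A,V)\le\mathbb E\log N,\qquad N=\frac1{\mu_S(E_S)}\sum_a\mu_S(a)\,\mathbb 1[A(a\oplus E_S)=0].
$$

If $E_T\ne0$ and $a\ne E_S$, then $a\oplus E_S\notin\{0,E\}$. On the event $E_T\neq 0$, (3) therefore gives $\mathbb E[N\mid E]\le1+2^{J_S-r}$. On the event $E_T=0$, we use $\log N\le J_S$. By Jensen's inequality and the independence of $E_S$ and $E_T$,

$$
H(E_S\mid A,V)\le\mathbb E\,\varphi(J_S-r)+sh\,(1-p)^{k/2}. \tag{8}
$$

Put $d=(k/2-s)h\ge0$. Each of $r-J_T$ and $J_S-r$ is at most $1-d+\xi$ for one of the variables $\xi$ in (5). We use $\varphi(t)\le1+\max(t,0)$ and $\varphi(t)\le2^{t+1}$, in two cases.

- If $s\ge k/4$, each of the two expectations of $\varphi$ is at most $2+\lambda\sqrt k/2$, while $sh\ge kh/4$.
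- If $s<k/4$, then $d\ge kh/4$. Splitting according to whether $\xi<kh/8$ bounds each expectation by
$$2^{2-kh/8}+(2+k\lambda)\exp\big(-kh^2/(32\lambda^2)\big),$$
while $sh\ge h$.

In both cases, the right sides of (7) and (8) sum to $O_p(k^{-1/2})\,sh$. Together with (2) and (6), this proves the cross-entropy bound.

**Classification error.** Fix a function $\psi$, and let $G=\{(A,a):\psi(A)=Aa\}$. We first bound the probability $\beta$ of $G$ under the product law $Q\otimes\mu_S$.

For a fixed matrix $A$, Fourier inversion on $\mathbb F_2^r$ gives

$$
\mu_S\{a:Aa=v\}=2^{-r}\sum_{w\in\mathbb F_2^r}(-1)^{w\cdot v}(1-2p)^{|(A^\top w)_S|}.
$$

Because $1-2p>0$, this is largest at $v=0$. Using $r\ge s\kappa$, we obtain

$$
\beta\le(Q\otimes\mu_S)(Aa=0)\le(1-p)^s+2^{-r}\le2^{1-s\kappa}. \tag{9}
$$

We now transfer this estimate to the true law. Let

$$\theta=2^{-(k-s)h+k\kappa/4},\qquad\mathcal B=\{b:\mu_T(b)\le\theta\}.$$

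By (5), $\Pr(E_T\notin\mathcal B)\le\exp(-k\kappa^2/(8\lambda^2))$. Define

$$\Gamma(A,a)=\sum_{b\in\mathcal B}\mu_T(b)\Lambda_{a\oplus b}(A).$$

By (4), for each $a$ this variable has mean $\mu_T(\mathcal B)\le1$ under $Q$, and variance at most $2^r\sum_{b\in\mathcal B}\mu_T(b)^2\le2^r\theta$. The Cauchy–Schwarz inequality then gives

$$
\Pr\big(\psi(A)=V,\ E_T\in\mathcal B\big)=\mathbb E_{Q\otimes\mu_S}[\Gamma\,\mathbb 1_G]\le\beta+\sqrt{2^r\theta\beta}.
$$

By (9), $r\le kh/2+1$ and $h\ge\kappa$,

$$
2^r\theta\beta\le2^{\,2-(k/2-s)h-s\kappa+k\kappa/4}\le2^{\,2-k\kappa/4}.
$$

Combining these estimates,

$$
\Pr(\psi(A)=V)\le(1-p)^s+2^{-kh/2}+2^{1-k\kappa/8}+\exp\big(-k\kappa^2/(8\lambda^2)\big).
$$

This holds for every $\psi$, and the last three terms do not depend on $S$. By (2), the 0–1 bound follows. ∎

## B Proof of Theorem 2

**(a)** Since $\Delta_{\mathrm S}=0$, we have $Y=\phi(C,Z)$ for some function $\phi$. The pair $(W_S,E_{S^c})$ determines $(C,Z)$, so

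$$H(Y\mid W_S)\le H(E_{S^c})\le(k-|S|)\mathfrak h(p).$$

The head that thresholds the scores at $1/2$ and applies $\phi$ is correct whenever $E_{S^c}=0$. Both claims follow because $\mathcal R^*_\varnothing\ge0$.

**(b)** For a hard representation, $(W_S,E_S)$ determines $W_\varnothing$. Hence

$$H(Y\mid W_S)\le H(Y\mid W_\varnothing)+H(E_S)\le H(Y\mid W_\varnothing)+|S|\mathfrak h(p).$$

For the 0–1 loss, keep the head that is optimal before intervention. Its input is unchanged when $E_S=0$.

**(c)** The state $W_{\{i\}}$ contains $(Z,\widehat C_{-i})$. Therefore

$$\eta^*_{\mathrm{ce}}(\{i\})\le I(Y;\widehat C_i\mid Z,\widehat C_{-i})=I(Y;C_i\mid C_{-i})\le1.$$

**(d)** Define $T$, $\mu_D$, $J_D$ and $\lambda$ as in Appendix A. Consider the head

$$
q(y\mid c,z)=\frac12\sum_a\mu_S(a)\,P(y\mid\widehat C=c\oplus a,Z=z)+\frac12\sum_b\mu_T(b)\,\mathbb 1[y=\phi(c\oplus b,z)],
$$

where the conditional laws and $\phi$ are extended arbitrarily outside their supports. The terms $a=E_S$ and $b=E_T$ show that

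$$q(Y\mid W_S)\ge\tfrac12\max\{\mu_S(E_S),\mu_T(E_T)\}\,P(Y\mid W_\varnothing).$$

Taking logarithms and expectations gives

$$
\eta^*_{\mathrm{ce}}(S)\le1+\mathbb E\min(J_S,J_T)=1+\frac k2\mathfrak h(p)-\frac\lambda2\,\mathbb E\big||E_S|-|E_T|\big|.
$$

The difference $|E_S|-|E_T|$ is a sum of $k/2$ independent, identically distributed centred variables with variance $2p(1-p)$. Its expected absolute value, divided by $\sqrt k$, is positive for every even $k$. By the central limit theorem, this ratio also has a positive lower limit. This proves (d).

**Attainment.** Parts (a) and (b) give the upper bound $m(S)\mathfrak h(p)$. To attain it we use Lemma 1. For $m(S)=0$, take $A=0$ and any errors of rate $p$. Otherwise, by the symmetry in (2), assume $1\le|S|\le k/2$.

Choose a surjection $\tau:S^c\to S$. Let the errors on $S$ be independent $\operatorname{Bernoulli}(p)$ variables, and set $E_j=E_{\tau(j)}$ for $j\in S^c$. Let $A$ be the fixed matrix with rows $\mathbf 1_j\oplus\mathbf 1_{\tau(j)}$ for $j\in S^c$. Then $AE=0$, and $V=(E_{\tau(j)})_{j\in S^c}$ is an injective function of $E_S$. By (2), $\eta^*_{\mathrm{ce}}(S)=|S|\mathfrak h(p)$. ∎

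## C Proof of Theorem 3

We may assume $\delta<\min(p,1/2-p)$. Let $C$ be uniform, let $U$ be a fair coin, and let $E$ have independent $\operatorname{Bernoulli}(p)$ coordinates, all three being independent. Set

$$Y=(C,U),\qquad Z=U,\qquad B=C\oplus E,\qquad t=(k-1)\mathfrak h(p).$$

Sufficiency is exact, since $(C,Z)$ determines $Y$.

**Messages.** For each $i$, draw a set $D_i\subseteq[k]$ independently of everything else:

- if $t\ge1$, take $D_i=\{i\}$ with probability $1/t$, and $D_i=[k]$ otherwise;
- if $t<1$, take $D_i=\{i\}$ with probability $t$, and $D_i=\varnothing$ otherwise.

Define messages $M_0=C$ and $M_i=(D_i,(C_j)_{j\in D_i})$, encoded as binary strings of a fixed length.

**Shares.** Split $M_0$ into shares indexed by $[k]$, and each other $M_i$ into shares indexed by $[k]\setminus\{i\}$. The shares of a message are uniform strings conditioned on their XOR being that message, with fresh randomness for each message.

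All the shares of a message together determine it. Any proper subfamily is uniform, and is independent of the tuple consisting of $(C,U,E)$, the messages, and the shares of the other messages. Incomplete families can therefore be dropped when we condition.

**Scores.** Let $\zeta_j\in[0,1]$ be an injective encoding of the shares with index $j$. Let $X$ consist of all the variables above, and put

$$\widehat C_j=p+(1-2p)B_j+\delta\zeta_j .$$

This score lies in $(0,1)$ and exceeds $1/2$ exactly when $B_j=1$. So the error vector is $E$, and observing $\widehat C_j$ is equivalent to observing $B_j$ and the shares with index $j$. The full score vector reveals $M_0$, which gives $\mathcal R^*_\varnothing=0$.

**One correction.** The scores $\widehat C_{-i}$ contain all the shares of $M_i$ and miss one share of every other message. Hence

$$H(Y\mid Z,\widehat C_{-i})=H(C\mid B_{-i},M_i).$$

Conditionally on $D_i=\varnothing$, $\{i\}$ or $[k]$, this entropy is $1+t$, $t$ or $0$, respectively. Its average is $t/t=1$ when $t\ge1$, and $(1-t)(1+t)+t^2=1$ when $t<1$. Thus

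$$I(Y;\widehat C_i\mid Z,\widehat C_{-i})=1=I(Y;C_i\mid C_{-i}),$$

so localisation is exact.

Conditioning also on $C_i$ changes the three values to $t$, $t$ and $0$. Averaging gives $\eta^*_{\mathrm{ce}}(\{i\})=\min(1,t)$.

**Two or more corrections.** If $|S|\ge2$, every message has a share indexed in $S$, so $W_S$ contains no complete family. The law of $C$ given $W_S$ is then its law given $(C_i)_{i\in S}$ and $(B_j)_{j\notin S}$. Under this law, each uncorrected $C_j$ differs from $B_j$ independently with probability $p$. The entropy is $(k-|S|)\mathfrak h(p)$, and the most likely value has probability $(1-p)^{k-|S|}$. ∎

## D Proof of Proposition 1

Let $C$ be uniform, let $U$ be a fair coin, and let $E$ have the given law, all three being independent. Define $\phi(c,u)=\sqrt n\,\big(u+\sum_i2^ic_i\big)$, with the sum taken over the reals, and set

$$X=(C,U,E),\qquad Y=\phi(C,U),\qquad\widehat C=C\oplus E,\qquad Z=(U,E).$$

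The map $\phi$ is injective, and its values are at least $\sqrt n$ apart.

Since $(C,Z)$ determines $Y$, sufficiency is exact. Since $Y$ determines $C$, we have $I(Y;C_i\mid C_{-i})=1$. The vector $\widehat C$ is uniform, independent of $Z$, and determined by $(Y,Z)$. Hence $I(Y;\widehat C_i\mid Z,\widehat C_{-i})=1$, and localisation is exact.

The head $f(c,(u,e))=\phi(c\oplus e,u)$ makes no errors before intervention. Every input in $\{0,1\}^k\times\operatorname{supp}Z$ has positive probability. So $f$ is the unique optimal head on this domain, under either loss, and all interventions stay within the domain.

After correcting $S$, the head outputs $\phi(C\oplus E_S,U)$. This differs from $Y$ exactly when $E_S\ne0$, and then by at least $\sqrt n$. ∎

## E Proof of Theorem 4

Let $F=\mathbb 1[f(\widehat C,Z)\ne Y]$ and $O_i=(Z,\widehat C_{-i})$. Let $N_i$ be the event $f(\widehat C\oplus\mathbf 1_i,Z)=f(\widehat C,Z)$. This event is determined by $O_i$.

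On $N_i\cap\{F=0\}$, the label is a function of $O_i$, so it carries no conditional information about $\widehat C_i$. For any other value of $(O_i,F)$, it carries at most one bit. Therefore

$$
1-\varepsilon_i\le I(Y;\widehat C_i\mid O_i)\le H(F)+I(Y;\widehat C_i\mid O_i,F)\le\mathfrak h(\rho)+1-\Pr(N_i,\,F=0).
$$

It follows that $\Pr(N_i,\,F=0)\le\varepsilon_i+\mathfrak h(\rho)$.

Suppose that $E_S=\mathbf 1_i$, that $F=0$, and that $N_i$ fails. Correcting $S$ then flips only coordinate $i$ and changes a correct prediction, making it wrong. A union bound gives

$$
\mathcal R_S(f)\ge\Pr(|E_S|=1)-\rho-\sum_{i\in S}\Pr(N_i,\,F=0).
$$

Subtracting $\rho$ proves the inequality.

For the last claim, let $s=\lfloor1/p\rfloor$. The function $x\mapsto sx(1-x)^{s-1}$ increases on $[0,1/s]$, and $1/(s+1)<p\le1/s$. Hence $\Pr(|E_S|=1)\ge(s/(s+1))^s>1/\mathrm e$. ∎

## F Proof of Theorem 5

Relabel the concepts so that $S_j=[j]$, and write $W_j=W_{S_j}=(C_{\le j},\widehat C_{>j},Z)$. Put $I_j=I(Y;\widehat C_j\mid W_j)\ge0$. The state $W_{j-1}$ is a function of $(W_j,\widehat C_j)$, so

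$$\mathcal R^*_{S_j}-\mathcal R^*_{S_{j-1}}=H(Y\mid W_j)-H(Y\mid W_{j-1})\le I_j .$$

Since conditioning reduces entropy,

$$
I_j=H(\widehat C_j\mid W_j)-H(\widehat C_j\mid Y,W_j)\le H(\widehat C_j\mid C_j,Z)-H(\widehat C_j\mid Y,C,Z,\widehat C_{>j}).
$$

Summing over $j$ and applying the chain rule gives

$$
\sum_jI_j\le\sum_jH(\widehat C_j\mid C_j,Z)-H(\widehat C\mid Y,C,Z)=\Delta_{\mathrm F}+I(Y;\widehat C\mid C,Z)\le\Delta_{\mathrm F}+\Delta_{\mathrm S}.
$$

This proves the inequality.

If both discrepancies vanish, then every $I_j$ is zero. The law of $Y$ given $W_j$ then equals its law given $(W_j,\widehat C_j)$, so these two inputs have the same optimal risk under any non-negative loss. The second input determines $W_{j-1}$, and hence $\mathcal R^*_{S_j}\le\mathcal R^*_{S_{j-1}}$. The chain was arbitrary, so $\mathcal R^*_S$ is non-increasing in $S$.

It remains to show that neither coefficient can be reduced. For $\Delta_{\mathrm F}$, take the model at the end of Appendix B with $|S|=k/2$. It has $\Delta_{\mathrm S}=0$ and

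$$\Delta_{\mathrm F}=k\mathfrak h(p)-\tfrac k2\mathfrak h(p)=\eta^*_{\mathrm{ce}}(S).$$

For $\Delta_{\mathrm S}$, take $k=1$, a fair coin $C$, an independent $U\sim\operatorname{Bernoulli}(p)$, a constant residual, and $Y=\widehat C=C\oplus U$. Then $\Delta_{\mathrm F}=0$ and $\Delta_{\mathrm S}=\mathfrak h(p)=\eta^*_{\mathrm{ce}}(\{1\})$. ∎
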